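# Limits of Branch-and-cut for Chance-constrained Network Design with Independent Arc Failures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of choosing a cheapest set of arcs that contains an $s$-$t$ path with probability at least $1-\epsilon$ when arcs fail at random. Song and Luedtke solve it by branch-and-cut and suggest that better separation could reduce the large root gaps they observe. We show how far such improvements can go in the worst case.

For every fixed failure probability, we construct acyclic networks with $m$ arcs, unit costs and independent failures on which the relaxation containing all their inequalities has value $O(\log m)$. Yet every design with reliability above $1/m$ has $\Omega(m)$ arcs. When the risk tolerance may be exceeded by an additive constant, the order $m/\log m$ of this gap is the largest possible for any costs and any failure distribution. On the same networks, any $T$ inequalities that each rely on at most $R$ scenarios give a bound of only $O((R+\log T)\log m)$, even if the master integer program is solved exactly.

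We also prove two hardness results for independent failures with a common probability. Separating probabilistic $s$-$t$ cut inequalities at fractional points is $\mathcal{NP}$-hard, even within any constant factor. Under the Dense versus Random conjecture, the design problem has no polynomial-time $m^{1/2-\delta}$-approximation for any $\delta>0$, even in undirected networks with unit costs.

## 1 Introduction

We consider lower bounds for the design of networks that must keep two terminals connected under random failures. The input is a directed graph $G=(V,A)$ with $m$ arcs, terminals $s$ and $t$, arc costs, and a failure distribution. A *design* is a subset of $A$. Its *reliability* is the probability that its surviving arcs contain an $s$-$t$ path. One seeks a cheapest design of reliability at least $1-\epsilon$.

Song and Luedtke [16] gave branch-and-cut algorithms for this problem based on Benders inequalities, partial cut inequalities and probabilistic $s$-$t$ cut inequalities. In their experiments, where arcs fail independently, root gaps of 10% to 30% are common. They suggest that probabilistic cuts may give a tight relaxation that their separation heuristics fail to reach. Their $\mathcal{NP}$-hardness proof uses correlated failures, so it does not limit what can be achieved under independence.

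We prove three such limits when every arc fails independently with the same fixed probability.

- **Strength of the inequalities.** With unit costs and exact separation of all three classes, the integrality gap can be $\Omega(m/\log m)$. This holds even against designs of very low reliability, and with high probability for sample approximations with $O(m/\log m)$ scenarios. Closing the gap to a constant requires $\exp(\Omega(m/\log m))$ inequalities or branch-and-bound nodes. A rounding procedure shows that the order of the gap is optimal when an additive constant loss of reliability is allowed.
- **Separation.** Separating probabilistic $s$-$t$ cut inequalities within any constant factor is $\mathcal{NP}$-hard. Under the exponential time hypothesis, the factor can be raised to $m^{\Omega(1/\log\log m)}$.
- **Other algorithms.** Under the Dense versus Random conjecture [6, 7], no polynomial-time algorithm approximates the unit-cost problem within $m^{1/2-\delta}$ for any $\delta>0$. For fixed $\epsilon<1/2$, this holds even if the algorithm need only reach reliability $\epsilon$.

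The closest earlier lower bounds concern prescribed lists of correlated failures. Adjiashvili et al. [1] show that the directed problem is very hard to approximate when every scenario must be satisfied; see [4] for later work on that model. Directed Steiner tree is a special case with one scenario per terminal, and Li and Laekhanukit [12] prove a gap of $\Omega(|V|^{0.0418})$ for its flow relaxation. For independent failures, Ke et al. [11] rule out an approximation scheme for maximizing reliability by adding edges. We know of no earlier polynomial integrality gap under independent failures.

Within chance-constrained programming, Xie and Ahmed [18] show that a large class of covering problems admits constant-factor approximations once the risk tolerance is relaxed. They also prove that exact separation of quantile cuts is $\mathcal{NP}$-hard for general scenario lists [17]. Separation of probabilistic cuts is an interdiction problem, and Chestnut and Zenklusen [5] derive hardness of deterministic flow interdiction from densest $k$-subgraph. For densest $k$-subgraph itself, the Dense versus Random conjecture gives the exponent $1/4$.

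The idea behind our main example is simple. In a layered expander above its percolation threshold, almost every scenario contains many disjoint paths, so a tiny capacity on each arc supports a unit flow. A design, however, must buy whole arcs. Every small part of the expander lies below the threshold, so a small design almost never works.

**Outline.** Section 2 describes the formulations, constructs the example, and proves the matching upper bound. Section 3 treats separation, and Section 4 treats approximation by arbitrary algorithms.

## 2 Strength of the formulations

Let $N$ be a finite set of scenarios. Scenario $k$ has probability $p_k$ and surviving graph $G_k=(V,A_k)$. For $F\subseteq N$, write $\mathbb P(F)=\sum_{k\in F}p_k$. A design $Q$, or its incidence vector, *connects* scenario $k$ if $Q\cap A_k$ contains an $s$-$t$ path. Given costs $c\ge0$, the problem is to minimize $c(Q)$ over designs that connect scenarios of total probability at least $1-\epsilon$.

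When arcs fail independently with probability $\rho$, we distinguish two instances. The *exact instance* has all $2^m$ outcomes as scenarios. A *sampled instance* has $|N|$ independently drawn outcomes, each of weight $1/|N|$. Reliability always refers to the true distribution.

Logarithms are natural unless a base is shown. We use the Chernoff bound in the following form: a sum of independent $[0,1]$ variables with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

The formulations of [16] have a variable $x_a$ for each arc and, optionally, a variable $z_k$ for each scenario, with

$$\sum_{k\in N}p_kz_k\ge1-\epsilon. \tag{1}$$

For $C\subseteq A$, let $x(C)=\sum_{a\in C}x_a$, and let $F^C$ be the set of scenarios that $A\setminus C$ does not connect. The Benders, probabilistic $s$-$t$ cut, and partial cut inequalities are, respectively,

$$x(C)\ge z_k \qquad\text{if } k\in F^C, \tag{2}$$

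$$x(C)\ge1 \qquad\text{if } \mathbb P(F^C)>\epsilon, \tag{3}$$

$$x(C)+\sum_{k\in D}z_k\ge1 \qquad\text{if } D\subseteq N\setminus F^C \text{ and } \mathbb P(F^C\cup D)>\epsilon. \tag{4}$$

By the max-flow min-cut theorem, the relaxation of the flow formulation in [16] projects onto the relaxation given by (1) and (2). Our bounds therefore cover that formulation too.

### 2.1 Inequalities based on few scenarios

We treat (2)–(4) as members of a larger class.

**Definition 1.** *Let $R\ge1$ be an integer. A linear inequality in $(x,z)$ is* $R$-local *if, for every binary $z$ satisfying* (1)*, there is a set $S\subseteq\{k\mid z_k=1\}$ with $|S|\le R$ such that the inequality holds at $(x,z)$ for every binary $x$ that connects all scenarios in $S$.*

**Proposition 2.** *Inequalities* (2)–(4) *are $1$-local.*

*Proof.* For (2), take $S=\{k\}$ if $z_k=1$ and $S=\emptyset$ otherwise. Inequality (3) is (4) with $D=\emptyset$. For (4), constraint (1) gives some $k\in F^C\cup D$ with $z_k=1$. Take $S=\emptyset$ if $k\in D$, and $S=\{k\}$ otherwise. □

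Mixing inequalities [13] and first-round quantile cuts [17] are also $1$-local. Once $z$ is fixed, each follows from the bound on a linear function in one enforced scenario. Every inequality valid for the designs that connect a group of $R$ scenarios is $R$-local when imposed conditionally on that group.

Let $P_R$ be the set of points $(x,z)\in[0,1]^A\times[0,1]^N$ satisfying (1) and all $R$-local inequalities. A *master problem* minimizes $cx$ over binary $(x,z)$ subject to (1) and a finite list of such inequalities. Call scenario $k$ *$W$-wide* if $G_k$ contains $W$ arc-disjoint $s$-$t$ paths.

**Proposition 3.** *Suppose the $W$-wide scenarios have total probability at least $1-\epsilon$, and let $\hat z$ be their incidence vector.*

*(a) There is a point $(x,\hat z)\in P_R$ with $x(A)\le Rm/W$.*

*(b) For any $T\ge1$ inequalities that are $R$-local, there is a binary $x$ with $x(A)\le16(R+\log T)m/W$ such that $(x,\hat z)$ satisfies all of them.*

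*Proof.* We first show that, for $z=\hat z$ and $x\in[0,1]^A$, each $R$-local inequality is implied by one of the form

$$wx\ge R,\qquad\text{where } w\in[0,1]^A \text{ and } w(A)\ge W. \tag{5}$$

Substituting $\hat z$ gives an inequality $\alpha x\ge\beta$ and a set $S$ as in Definition 1. Put $\bar\alpha_a=\max\{\alpha_a,0\}$ and $\bar\beta=\beta+\sum_{a:\alpha_a<0}|\alpha_a|$. On the unit cube, $\bar\alpha x\ge\bar\beta$ implies $\alpha x\ge\beta$. Every binary $x$ that connects $S$ satisfies $\bar\alpha x\ge\bar\beta$, because it still connects $S$ after all arcs with $\alpha_a<0$ are added.

If $\bar\beta\le0$, take $w=\mathbf 1$. Otherwise $S$ is nonempty. Choose a shortest $s$-$t$ path with respect to $\bar\alpha$ in each $G_k$, $k\in S$. The union of these paths connects $S$. Hence, for some $k\in S$, every $s$-$t$ path in $G_k$ has $\bar\alpha$-length at least $\bar\beta/R$.

Set $w_a=\min\{1,R\bar\alpha_a/\bar\beta\}$. Every $s$-$t$ path in $G_k$ has $w$-length at least one, and $k$ is $W$-wide, so $w(A)\ge W$. Also $wx\ge R$ implies $\bar\alpha x\ge\bar\beta$. This gives (5).

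The point $(\mathbf 1,\hat z)$ satisfies every local inequality, so in each part we may assume that the claimed bound is less than $m$. For (a), the point $x=(R/W)\mathbf 1$ satisfies every inequality (5).

For (b), let $\lambda=8(R+\log T)$, and set each $x_a$ to one independently with probability $\lambda/W$. In each of the $T$ inequalities (5), the left side has mean at least $\lambda\ge2R$. That inequality is therefore violated with probability at most $e^{-\lambda/8}\le1/(eT)$. By Markov's inequality, $x(A)>2\lambda m/W$ with probability at most $1/2$. Since $1/e+1/2<1$, a suitable $x$ exists. □

A scenario containing all the surviving arcs of a wide scenario is itself wide. Thus $\hat z$ also respects the dominance rules used in [16].

### 2.2 Networks with a near-linear gap

We use the theorem of Marcus, Spielman and Srivastava [14] on bipartite Ramanujan graphs. For each $d\ge3$ and infinitely many $W$, it gives a $d$-regular bipartite graph with $W$ nodes on each side whose biadjacency matrix $B$ satisfies

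$$\|B-(d/W)J\|\le2\sqrt d. \tag{6}$$

Here $J$ is the all-ones matrix and $\|\cdot\|$ is the spectral norm. Bounding percolation by a spectral norm is a standard idea; see, e.g., [3].

**Theorem 4.** *Fix $\rho,\epsilon\in(0,1)$. There are constants $\kappa,K>0$ and unit-cost acyclic networks with arbitrarily large $m$ for which the following hold when arcs fail independently with probability $\rho$.*

*(a) Every design with fewer than $\kappa m$ arcs has reliability at most $1/m$.*

*(b) The exact instance is feasible and has optimal value at least $\kappa m$. For every $R$, the minimum cost over $P_R$ is at most $KR\log m$. Every master problem with $T\ge1$ inequalities that are $R$-local has value at most $K(R+\log T)\log m$.*

*(c) If $|N|\ge Km/\log m$, a sampled instance has all the properties in (b) with probability $1-o(1)$. If $|N|<\kappa m/(K\log m)$, every optimal solution of a sampled instance has reliability at most $1/m$.*

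*Proof.* Choose an integer $h\ge2$ with $r:=(1-\rho)^h\le2^{-16}$, and let $d=\lceil256/r\rceil$. Then

$$rd\ge256,\qquad r\sqrt d\le\sqrt{257r}<1/12. \tag{7}$$

A *link* is a directed path of $h$ arcs with its own internal nodes. Links survive independently, each with probability $r$.

Take $B$ as in (6) with $W$ large, and let $\ell=\lceil3\log_2W\rceil$. Create layers $V_0,\ldots,V_\ell$, each a copy of $\{1,\ldots,W\}$. Place a link from $u\in V_{i-1}$ to $v\in V_i$ whenever $B_{uv}=1$. Add $d$ links from $s$ to each node of $V_0$, and $d$ links from each node of $V_\ell$ to $t$. Then $m=hd(\ell+2)W$, so $m/W=O(\log m)$ and $m\le W^2$.

We first show that an outcome is $W$-wide with probability at least $1-e^{-W}$. Regard $\{s\}$ and $\{t\}$ as two further layers. Let $X$ and $Y$ be subsets of consecutive layers, each containing at least half of its layer. Between two inner layers, (6) shows that the number of links from $X$ to $Y$ is at least

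$$\frac{d|X||Y|}{W}-2\sqrt{d|X||Y|}\ \ge\ \frac W2\Big(\frac d2-2\sqrt d\Big)\ \ge\ \frac{dW}{8}.$$

The same lower bound is immediate at $s$ and $t$. By (7), the expected number of these links that survive is at least $32W$. Fewer than $W$ survive with probability at most $e^{-4W}$. There are at most $(\ell+2)4^W$ pairs $(X,Y)$, so with probability at least $1-e^{-W}$ every pair has $W$ surviving links.

Assume this event, and let $Z$ be any node set containing $s$ but not $t$. Some layer has at least half its nodes in $Z$ while the next has at least half outside $Z$. Thus $W$ surviving links go from $Z$ to its complement, and each contains a different arc leaving $Z$. By Menger's theorem the outcome is $W$-wide.

(a) Let $\kappa=1/(2hd^{3/2})$, so that $\kappa m\le\ell W/\sqrt d$. Suppose $|Q|<\kappa m$. Let $U_i\subseteq V_i$ consist of the ends of links contained in $Q$, and put $n_i=|U_i|$. Since $h\ge2$, we have $\sum_i n_i\le|Q|$. We may assume every $U_i$ is nonempty, since otherwise $Q$ has reliability zero.

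Let $B_i$ be the submatrix of $B$ with rows $U_{i-1}$ and columns $U_i$. By (6),

$$\|B_i\|\le2\sqrt d+\frac{d\sqrt{n_{i-1}n_i}}{W}\le2\sqrt d+\frac{d(n_{i-1}+n_i)}{2W}. \tag{8}$$

The average of these $\ell$ norms is at most $3\sqrt d$, so their product is at most $(3\sqrt d)^\ell$. The number of paths in $Q$ from $V_0$ to $V_\ell$ is therefore at most

$$\mathbf 1^\top B_1\cdots B_\ell\mathbf 1\le W(3\sqrt d)^\ell.$$

Each survives with probability $r^\ell$. By (7), the reliability of $Q$ is at most $W4^{-\ell}\le W^{-5}\le1/m$.

(b) For large $W$ we have $e^{-W}\le\epsilon$ and $1/m<1-\epsilon$. Hence $A$ is feasible, and (a) bounds the optimal value from below. Proposition 3 gives the two upper bounds.

(c) By Markov's inequality, the fraction of sampled scenarios that are not $W$-wide exceeds $\epsilon$ with probability at most $e^{-W}/\epsilon$. Outside this event, $A$ is feasible and Proposition 3 applies.

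By (a), a fixed design with fewer than $\kappa m$ arcs is feasible for the sample with probability at most $2^{|N|}m^{-(1-\epsilon)|N|}$. This is at most $4^{-m}$ when $|N|\ge Km/\log m$ and $K$ and $m$ are large. A union bound over the $2^m$ designs proves the first claim.

Every $s$-$t$ path has $h(\ell+2)\le K\log m$ arcs. Taking one path for each scenario that can be connected shows that an optimal sampled solution has at most $|N|K\log m$ arcs. The second claim now follows from (a). □

The construction also applies to undirected graphs, with the loss of a logarithmic factor.

**Proposition 5.** *If directions are ignored in the networks of Theorem 4, the optimal value of the exact instance exceeds the minimum over $P_1$ by a factor $\Omega(m/\log^2m)$.*

*Proof.* Wide scenarios remain wide, and the proof of Proposition 3 is unchanged. Suppose $|Q|\le W/\sqrt d$. By (8), each $\|B_i\|$ is at most $3\sqrt d$. The adjacency matrix of the links between nodes of $\bigcup_iU_i$ thus has norm at most $6\sqrt d$, and these links form at most $W(6\sqrt d)^\ell$ paths of length $\ell$. Every $s$-$t$ path contains one of them. So the reliability is at most $W2^{-\ell}\le1/m$, and the optimal value is $\Omega(W)=\Omega(m/\log m)$. □

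### 2.3 Branching and lifting

The bound for master problems also limits branching and convex hierarchies. The method of counting the constraints needed at each leaf is due to Dadush and Tiwari [9].

**Corollary 6.** *The following hold for the exact instances of Theorem 4, and with probability $1-o(1)$ for sampled instances with $|N|\ge Km/\log m$.*

*(a) Suppose a branch-and-bound tree uses $P_R$ as its relaxation and branches on arbitrary linear disjunctions valid for binary $(x,z)$. If every leaf is infeasible or has bound greater than $\tau$, the number of leaves is at least*

$$\frac1{m+1}\exp\Big(\frac{\tau}{K\log m}-R\Big).$$

*(b) The Sherali–Adams and Lasserre relaxations of $P_R$ that use monomials of degree at most $j$ have value $O((R+j\log m)\log m)$.*

*Proof.* (a) Fix $z=\hat z$. At each leaf, the branching constraints and $x(A)\le\tau$ define a compact convex subset of $[0,1]^A$. No point of this set satisfies all $R$-local inequalities. By Helly's theorem, $m+1$ of them already exclude the whole set.

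If there are $L$ leaves, then $L(m+1)$ inequalities exclude every binary $(x,\hat z)$ with $x(A)\le\tau$. Proposition 3(b) gives $\tau<K(R+\log(L(m+1)))\log m$.

(b) Restrict attention to lifted solutions with $z$ fixed at $\hat z$. These are described by at most $D=(m+1)^j$ moments of $x$, which we restrict to $[0,1]$. Lifting one local inequality imposes a closed convex condition on these moments.

By Proposition 3(b), any $D+1$ such conditions hold at the moment vector of some binary point of cost at most $K(R+\log(D+1))\log m$. That vector also satisfies the remaining constraints of the hierarchy. Helly's theorem gives a vector within this cost bound that satisfies all the conditions. □

In particular, for fixed $R$, proving optimality within a constant factor requires $\exp(\Omega(m/\log m))$ leaves.

### 2.4 A matching upper bound

The gap in Theorem 4 persists if the required reliability is lowered to any positive constant. No gap of larger order has this property.

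**Theorem 7.** *Fix $\delta>0$. Consider an instance with arbitrary nonnegative costs and scenarios, and let $(x,z)\in[0,1]^A\times[0,1]^N$ satisfy* (1) *and* (2)*. There is a design of cost $O_\delta(m/\log m)\cdot cx$ that connects scenarios of total probability at least $1-\epsilon-\delta$.*

*Proof.* Let $N^*=\{k\mid z_k\ge\delta/2\}$. By (1), $\mathbb P(N^*)\ge1-\epsilon-\delta/2$. Put $y=2x/\delta$ and $L=cy$. For $k\in N^*$, every $s$-$t$ cut of $G_k$ has $y$-capacity at least one. So the design $\{a\mid y_a\ge1/m\}$ connects $N^*$ at cost at most $mL$. This settles the cases in which $L=0$ or $m$ is bounded in terms of $\delta$.

Otherwise, include each arc in $Q$ independently with probability

$$\pi_a=\min\Big\{1,\ \max\Big\{\sqrt m\,y_a,\ \frac{8L}{c_a\log m}\Big\}\Big\},$$

where $\pi_a=1$ if $c_a=0$. The expected cost is at most $(\sqrt m+8m/\log m)L$. Write $\pi(P)=\prod_{a\in P}\pi_a$.

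Fix $k\in N^*$. Decomposing a unit flow gives a random $s$-$t$ path $P$ in $G_k$ that contains each arc $a$ with probability at most $y_a$. Its expected cost is at most $L$. Condition on $c(P)\le2L$. Each arc $a$ then lies in $P$ with probability at most $2y_a$.

Call $a$ *uncertain* if $\pi_a<1$, and put $u_a=c_a\log m/(8L)$. An uncertain arc satisfies $y_a<m^{-1/2}$, $u_a>1$, and $1/\pi_a\le u_a\le e^{u_a}$. Since $\sum_{a\in P}u_a\le(\log m)/4$, the path has at most $(\log m)/4$ uncertain arcs, and $\pi(P)\ge m^{-1/4}$.

Define $X=\mathbb E_P[\mathbf 1\{P\subseteq Q\}/\pi(P)]$, a function of $Q$ with mean one. An independent copy $P'$ of $P$ shares an uncertain arc with $P$ with probability at most $m^{-1/2}\log m$. Hence

$$\mathbb E X^2=\mathbb E_{P,P'}\frac1{\pi(P\cap P')}\le1+m^{-1/4}\log m.$$

If $Q$ does not connect $k$, then $X=0$. By Chebyshev's inequality this has probability at most $m^{-1/4}\log m$, which is at most $\delta/6$ for large $m$.

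Now apply Markov's inequality twice. With probability at least $1/3$, the cost of $Q$ is at most three times the bound on its mean, and the unconnected scenarios of $N^*$ have total probability at most $\delta/2$. □

## 3 Separation

We now consider separation of (3) for the exact instance. The input is the network and a rational point $x\in[0,1]^A$. For $\gamma>1$, *$\gamma$-approximate separation* is the problem of distinguishing two cases: $x$ satisfies every inequality (3), or some inequality (3) has $x(C)\le1/\gamma$.

The proof combines a vertex cover gadget like those used for length-bounded cuts [2], series-parallel amplification in the manner of Moore and Shannon [15], and recursive substitution as in [10].

**Theorem 8.** *Fix $\rho,\epsilon\in(0,1)$, and consider acyclic networks whose arcs fail independently with probability $\rho$.*

*(a) For every constant $\gamma>1$, $\gamma$-approximate separation is $\mathcal{NP}$-hard.*

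*(b) Assume the exponential time hypothesis, so that 3-SAT on $\nu$ variables has no $2^{o(\nu)}$-time algorithm. Then for some $\kappa'>0$, there is no polynomial-time algorithm for $\gamma=m^{\kappa'/\log\log m}$.*

*Proof.* Vertex cover in cubic graphs is $\mathcal{NP}$-hard with a constant multiplicative gap [8]. Subdividing each edge twice adds the number of edges to the cover number and supplies a proper 3-coloring. So there is a rational $\delta_0>0$ for which the following is $\mathcal{NP}$-hard. We are given an $n$-vertex graph $\Gamma$ of maximum degree three, a proper coloring with colors $1,2,3$, and an integer $q\ge n/2$. We must distinguish cover number at most $q$ ("Yes") from cover number at least $(1+\delta_0)q$ ("No"). We may assume $n$ is large.

Choose the following constants in order.

- A rational $\xi>0$ with $g:=(1-5\xi)(1+\delta_0/2)>1$.
- $\Lambda=32\log(1/\xi)/\delta_0$.
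- A positive integer power $\theta$ of $1-\rho$ with $5\Lambda\theta/(1-\rho)\le\xi$.
- A positive $\eta<\min\{\theta^2,\epsilon,1-\epsilon\}$.

Some arcs will be *protected*, and only unprotected arcs may be deleted. A network is *$a$-fragile* if some deletion of at most $a$ arcs leaves reliability at most $\eta$. It is *$b$-robust* if every deletion of fewer than $b$ arcs leaves reliability at least $1-\eta$.

Given a network $H$, we construct a network $H'$ such that, for a constant $M$,

$$\begin{aligned}&\text{in the Yes case, if } H \text{ is } a\text{-fragile then } H' \text{ is } (Mqa)\text{-fragile;}\\ &\text{in the No case, if } H \text{ is } b\text{-robust then } H' \text{ is } (gMqb)\text{-robust.}\end{aligned} \tag{9}$$

All arcs added outside the copies of $H$ are protected.

*The gadget.* Let $\sigma$ be a power of $1-\rho$ with $\Lambda\le n\sigma\theta^3\le\Lambda/(1-\rho)$. For each vertex $v$ of $\Gamma$, take a copy of $H$ with source $v^-$ and sink $v^+$. Identify $v^+$ with $t$ if $v$ has color 3. Add directed paths with the following survival probabilities.

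| Path | Condition | Survival probability |
|---|---|---|
| $s$ to $v^-$ | $v$ has color 1 | $\sigma$ |
| $s$ to $v^-$ | $v$ has color 2 | $\sigma\theta^2$ |
| $u^+$ to $v^-$ | edge $uv$ has colors $(1,2)$ or $(2,3)$ | $\theta$ |
| $u^+$ to $v^-$ | edge $uv$ has colors $(1,3)$ | $\theta^3$ |
| $v^+$ to $t$ | $v$ has color 2 | $\theta^2$ |

Treating each copy of $H$ as one arc, there are three kinds of $s$-$t$ routes.

- At most $n$ routes use one copy. Their added paths survive with probability $\sigma\theta^4$.
- Each edge of $\Gamma$ gives one route through two copies, with probability $\sigma\theta^3$.
- At most $2n$ routes use three copies, with probability $\sigma\theta^2$.

In the Yes case, spend at most $a$ deletions on the copy of each vertex of a minimum cover. Every route through two or three copies meets one of these copies. The reliability of the gadget is then at most

$$n\sigma\theta^4+4n\sigma\theta^2\eta\le5n\sigma\theta^4\le\xi.$$

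In the No case, suppose fewer than $(1+\delta_0/2)qb$ arcs are deleted. Fewer than $(1+\delta_0/2)q$ copies receive $b$ or more deletions. Their vertices, together with the ends of a maximal matching on the other vertices, form a cover. So this matching has at least $\delta_0q/4\ge\delta_0n/8$ edges.

The routes of these edges are arc-disjoint, and each works with probability at least $\sigma\theta^3(1-\eta)^2\ge\sigma\theta^3/4$. The gadget therefore fails with probability at most $\exp(-\delta_0\Lambda/32)=\xi$.

*Amplification.* Form a *cell* by placing the gadget in parallel with a constant number of two-arc paths, which all fail with probability $u\le\xi$. A *chain* consists of $M_1$ cells in series, and $H'$ consists of $M_2$ chains in parallel. Put

$$\lambda=uM_1,\qquad M_2=\lfloor\eta e^{\lambda(1-\xi)}\rfloor,\qquad M=M_1M_2.$$

Choose the constant $M_1$ so large that $\xi M_2e^{-\lambda(1-2\xi)}\ge\log(1/\eta)$.

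In the Yes case, make the deletions above in every cell. Each cell fails with probability at least $u(1-\xi)$. So $H'$ has reliability at most $M_2e^{-\lambda(1-\xi)}\le\eta$.

In the No case, suppose fewer than $gMqb$ arcs are deleted. Call a cell *damaged* if it receives at least $(1+\delta_0/2)qb$ deletions. Fewer than $(1-5\xi)M$ cells are damaged. Hence at least $\xi M_2$ chains have at most $(1-4\xi)M_1$ damaged cells.

In such a chain, the failure probabilities $\phi_i$ of the gadgets sum to at most $(1-3\xi)M_1$. The chain works with probability

$$\prod_i(1-u\phi_i)\ge\exp\Big(-\frac{\lambda(1-3\xi)}{1-\xi}\Big)\ge e^{-\lambda(1-2\xi)}.$$

By the choice of $M_1$, all these chains fail with probability at most $\eta$. This proves (9).

*Iteration.* Start with a constant number of parallel, unprotected two-arc paths that together have reliability at least $1-\eta$. This network is $1$-robust and $a_0$-fragile for a constant $a_0$. Apply the construction $D$ times. Each application multiplies the size by $O(n)$ and adds $O(n\log n)$ arcs, so $m\le n^{O(D)}$.

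Set $x_a=1$ on protected arcs and $x_a=(gMq)^{-D}$ on the others. In the No case, any $C$ with $x(C)<1$ consists of fewer than $(gMq)^D$ unprotected arcs. Then $\mathbb P(F^C)\le\eta<\epsilon$, so $x$ satisfies (3). In the Yes case, some $C$ has $x(C)\le a_0g^{-D}$ and $\mathbb P(F^C)\ge1-\eta>\epsilon$.

A sufficiently large constant $D$ proves (a). For (b), start from a formula on $\nu$ variables, so that $n\le\nu^{O(1)}$, and take $D=\lceil\sqrt\nu\rceil$. Then $\log m=O(\sqrt\nu\log\nu)=o(\nu)$ and $\log m/\log\log m=O(D)$. Thus $g^D/a_0\ge m^{\kappa'/\log\log m}$ for some $\kappa'>0$. □

## 4 Approximation by arbitrary algorithms

The threshold behind Theorem 4 also gives a reduction from finding dense subgraphs. We use the following case of the Dense versus Random conjecture of Chlamtáč, Dinitz and Krauthgamer [6]; see also [7, Conjecture 1.4]. We state it for randomized algorithms.

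**Conjecture 9.** *Fix $0<\beta<\alpha<1/2$, and let $q=\lfloor\sqrt n\rfloor$. No randomized polynomial-time algorithm distinguishes, with high probability, the random graph $G(n,n^{\alpha-1})$ from every $n$-vertex graph containing a $q$-vertex subgraph of average degree at least $q^\beta$.*

Here a spectral bound is too weak, because the hidden degree $q^\beta$ is below the square root of the random graph's degree. We instead count paths directly. Call a graph *sparse* if every subgraph with $v\ge1$ vertices has fewer than $6v/5$ edges.

**Lemma 10.** *Let $F$ be a sparse graph with at most $n$ vertices and degrees at most $\Delta$, where $\Delta\ge1$. For every real $j_0\ge0$, the number of paths with $\ell$ edges in $F$ is at most*

$$3^\ell\max\{n^{j_0+2},\ n\Delta^{(\ell-j_0)/2}\}.$$

*Proof.* Every nonempty subgraph has a vertex of degree at most one or two adjacent vertices of degree two. Otherwise, let it have $n_2$ vertices of degree two and $n_3$ other vertices, the latter with degree sum $D$. Then $D\ge2n_2$ and $D\ge3n_3$. Its number of edges is $n_2+D/2\ge\frac65(n_2+n_3)$, a contradiction.

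Repeatedly delete such a vertex or pair. Call the edge inside a deleted pair *flat*, and orient every other edge away from the end deleted first. Each vertex has at most one outgoing edge and at most one flat edge.

Traverse a path and label each step *up*, *down* or *flat*, according as it follows an orientation, opposes one, or uses a flat edge. A down step cannot be followed immediately by an up step, and two flat steps cannot be consecutive. Call three consecutive steps labeled down, flat, up a *valley*. Fix one of the $3^\ell$ label sequences, and suppose it has $j$ valleys.

Removing the flat edges of the valleys leaves $j+1$ pieces. In each piece, all up steps precede all down steps. Up and flat steps are forced when read forward, and down and flat steps are forced when read backward. So each piece is determined by its ends. The last vertex of a piece determines the first vertex of the next. Hence at most $n^{j+2}$ paths have this label sequence.

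The sequence also has at least $j$ flat steps. It therefore has at most $(\ell-j)/2$ down steps or at most $(\ell-j)/2$ up steps. Reading forward in the first case and backward in the second gives at most $n\Delta^{(\ell-j)/2}$ paths. Use the first bound for $j\le j_0$ and the second for $j>j_0$. □

**Theorem 11.** *Assume Conjecture 9, and fix $\rho\in(0,1)$ and $\epsilon,\delta\in(0,1/2)$. Consider unit-cost networks whose arcs fail independently with probability $\rho$ and that have a design of reliability at least $1-\epsilon$. Let $\mathrm{OPT}$ be the smallest size of such a design. No randomized polynomial-time algorithm finds, with high probability on every such network, a design of reliability at least $\epsilon$ with at most $m^{1/2-\delta}\,\mathrm{OPT}$ arcs. This holds both for acyclic networks and for undirected networks.*

*Proof.* Put

$$\alpha=\delta/20,\qquad\beta=\alpha(1-\alpha/8),\qquad\ell=\lceil48/\alpha^2\rceil.$$

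Let $d=n^\alpha$ and $b=q^\beta$, so that $b=\Theta(d^{1/2-\alpha/16})$. Let $\Gamma$ be the graph to be tested. If it has a vertex of degree above $2d$, report that it is not random. By Chernoff bounds, all degrees of the random graph lie in $[d/2,2d]$ with high probability.

Otherwise, assign each vertex independently and uniformly to one of the layers $V_0,\ldots,V_\ell$. Replace each edge between consecutive layers by a *link*, now a path of $O(\log n)$ arcs with survival probability $r=\Theta((\log n)/b)$. Discard the other edges. Add an arc from $s$ to each node of $V_0$ and from each node of $V_\ell$ to $t$. In the acyclic version, direct all links toward $t$. The network has $m=O(nd\log n)$ arcs.

First suppose $\Gamma$ contains the dense subgraph. Then it contains a subgraph $F$ with at most $q$ vertices and minimum degree at least $b/2$. With high probability, every vertex of $F$ has at least $b'=b/(4(\ell+1))$ neighbors in $F$ in each layer.

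Select the links and terminal arcs belonging to $F$, a total of $O(\sqrt n\,d\log n)$ arcs. Starting at $s$, move forward along any surviving terminal arc or link. For the last step, require a link and its arc to $t$ to survive together. Each step offers at least $b'$ independent choices, each available with probability at least $r(1-\rho)$. Since $rb'\to\infty$ and $\ell$ is constant, this design has reliability $1-o(1)$.

The assumed algorithm therefore returns a design of size at most

$$m^{1/2-\delta}\cdot O(\sqrt n\,d\log n)\le n^{1-\delta+2\alpha}<\tfrac12n^{1-\delta/2} \tag{10}$$

for large $n$.

Now suppose $\Gamma$ is random. The preceding reliability argument with $F=\Gamma$ shows that the instance is feasible with high probability. We claim that every subgraph on at most $n^{1-\delta/2}$ vertices is sparse with high probability.

For $v\le n^{1-\delta/2}$ and $i=\lceil6v/5\rceil$, the probability that some $v$ vertices span at least $i$ edges is at most

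$$\binom nv\binom{\binom v2}{i}\Big(\frac dn\Big)^i\le\Big(\frac{en}v\Big)^v\Big(\frac{2vd}n\Big)^{6v/5}\le\big(7n^{6\alpha/5-\delta/10}\big)^v.$$

The exponent $6\alpha/5-\delta/10$ is negative, so the sum over $v\ge1$ is $o(1)$. This proves the claim.

Consider any design with at most $\frac12n^{1-\delta/2}$ arcs. Its complete links correspond to a sparse subgraph of $\Gamma$. By Lemma 10 with $\Delta=2d$ and $j_0=\alpha\ell/4$, this subgraph has $O(n^2d^{\ell(1/2-\alpha/8)})$ paths with $\ell$ edges.

Every $s$-$t$ path, directed or not, contains a path of $\ell$ links. The reliability of the design is thus at most

$$O\big(n^2d^{\ell(1/2-\alpha/8)}r^\ell\big)=O\big(n^{2-\ell\alpha^2/16}\log^\ell n\big)=o(1).$$

So the algorithm must return more than $\frac12n^{1-\delta/2}$ arcs. Comparing with (10) distinguishes the two cases, contrary to Conjecture 9. □

## 5 Concluding Remarks

Independent failures and unit costs do not improve the worst-case order of the gap for the $s$-$t$ formulations of [16]. With an additive constant allowance in the risk tolerance, that order is $m/\log m$. Exact separation does not reduce it, and neither do inequalities from boundedly many scenarios. The constants in our construction are large, so these results are consistent with the good performance reported in [16]. They show that an explanation of that performance must use properties of the test graphs.

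The example also bears on the interdiction formulation proposed at the end of [16]. That formulation finds a minimum probabilistic cut by requiring $x(Q)\ge1$ for every feasible design $Q$. In the exact instances of Theorem 4, the point $x=\mathbf 1/(\kappa m)$ satisfies these constraints at cost $1/\kappa$. Every probabilistic cut must disconnect a $W$-wide scenario, and so has at least $W$ arcs. Hence this formulation also has gap $\Omega(m/\log m)$.

The best approximation ratio for independent failures remains open when a constant loss of reliability is allowed. Theorem 11 gives a conditional lower bound with exponent $1/2$. Corollary 6 shows that no exponent below one can be certified by polynomial-size branching or constant-degree lifting over inequalities from boundedly many scenarios.
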